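# Minimax Weak Regret of Adversarial Spectrum Monitoring with Few Attackers and Several Radios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor with $l$ radios watches $K$ channels for $T$ timeslots while $M$ malicious users attack them. A detection is worth $r\le 1/l$, and any change of the monitored set costs at most 1. Li et al. bounded the weak regret by $\tilde O((lK)^{1/3}T^{2/3})$ with high probability. We reduce the leading term to $\tilde O((r^2M/l)^{1/3}T^{2/3})$, which depends on the number of channels only through a logarithm. We also prove that this term is optimal up to logarithms. More precisely, for $K\ge 2l$ the minimax expected weak regret against oblivious attackers is
$$\tilde\Theta\Big(\min\Big\{r\min(l,M)\,T,\ \ (r^2M/l)^{1/3}T^{2/3}+\sqrt{rKT}\Big\}\Big).$$

## I. Introduction

Shared spectrum has to be policed, and a monitor usually has fewer radios than there are channels. It must learn where misuse occurs while paying for each retuning. Li et al. [1] modeled this task as an adversarial bandit problem with switching costs. Their main theorem gives weak regret $O((lK\ln(S/\delta))^{1/3}T^{2/3})$ with probability $1-\delta$, where $S=\binom Kl$.

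The exponent $2/3$ cannot be lowered [2], but the coefficient can. It grows with the number of channels even when there is one attacker, and it does not benefit from the fact that a single switch can move every radio. We determine the right coefficient. Our results are the following.

1. We give an algorithm with expected weak regret $\tilde O((r^2M/l)^{1/3}T^{2/3}+\sqrt{rKT})$.
2. We give a second algorithm whose actual weak regret has the same leading term with probability $1-\delta$. For $r=1/l$, this term improves on [1] by a factor $(l^4K/M)^{1/3}$, and on the best earlier bound known to us by $(l^2K/M)^{1/3}$, up to logarithms.
3. We prove a lower bound that matches the first result in all of $K,l,M,r,T$, up to logarithms.

## II. Related Work

### A. Spectrum Monitoring

Stochastic bandit models of channel monitoring were studied in [6], and with switching costs in [7]. We use the adversarial model of [1]. That paper states its bounds for every type of adversary. Some restriction is needed, because an attacker who reacts within one timeslot forces linear regret (Proposition 1). We cover arbitrary oblivious attackers and, with a weaker bound, attackers who adapt between batches.

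### B. Bandits with Switching Costs

For one radio and unit costs, batching [9] and the lower bound of Dekel et al. [2] give the rate $\tilde\Theta(K^{1/3}T^{2/3})$. Gan [4] recently found the exact logarithmic factor. We do not improve that result.

For several radios, Dong and Tan [3] batch a near-optimal semi-bandit algorithm. In our units this gives $\tilde O((r^2lK)^{1/3}T^{2/3})$. Without switching costs, sparse rewards are known to remove the polynomial dependence on $K$ from the leading term [10].

One published claim conflicts with our results. For unit rewards and cost $\lambda$ per retuned radio, [3, Theorem 2] states a lower bound $\Omega((\lambda Kl)^{1/3}T^{2/3}/\log T)$. Take $\lambda=1$, $M=K=3l$ and $T=l^7$. That bound is $\Omega(l^{16/3}/\log l)$, whereas Corollary 1, applied with $r=1/l$ and multiplied by $l$, gives $\tilde O(l^5)$. So the stated dependence on $l$ cannot hold in general. A likely cause is that their instance has independent, persistent noise on each channel, which a monitor can exploit as in Lemma 3.

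We borrow several ideas.

- Paying for estimation variance by reacting to observations inside a batch is due to Cesa-Bianchi et al. [5] and Gan [4]. Our scout step adapts the comparison probing of [5], and our swap step is a multi-radio form of the detours of [4].
- Sampling one timeslot comes from label-efficient prediction [11]. See [12], [13] for extra observations under switching costs.
- Entropy combined with a log-barrier is used in [10].
- Our high-probability proof uses biases in the spirit of [8], [15], [16].

The additions here are the division into pinned and loose batches, the capped entropy, the use of sparsity to make scouting cheap, the control of errors shared by many channels, and the sparse lower-bound instances.

## III. System Model and Problem Statement

A *strategy* is a set of $l<K$ channels. Let $x_{t,k}=1$ if a radio on channel $k$ would detect misuse in slot $t$, and $x_{t,k}=0$ otherwise. Write $x_t(s)=\sum_{k\in s}x_{t,k}$.

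In slot $t$ the monitor plays $s_t$, observes $x_{t,k}$ for $k\in s_t$, and earns $r\,x_t(s_t)$, where $rl\le1$. It pays $c(s_{t-1},s_t)\in[0,1]$, with $c(s,s)=0$. By *unit costs* we mean the worst case $c(s,s')=\mathbb 1\{s\ne s'\}$.

**Threat Model.** Each malicious user attacks at most one channel per slot, so
$$\textstyle\sum_k x_{t,k}\le M. \tag{1}$$
The monitor knows an integer $1\le M\le K$ satisfying (1), and $M=K$ is always valid. Every binary table satisfying (1) can be produced by $M$ users under perfect detection. Our upper bounds also allow $x_t\in[0,1]^K$.

Unless stated otherwise, the adversary is *oblivious*: the table $x$ is arbitrary but independent of the monitor's random choices, and we condition on it. A *batch-adaptive* adversary fixes the rows of each batch when that batch begins, knowing the whole past.

**Problem Statement.** We minimize the weak regret $R=\max_sR(s)$, where
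$$R(s)=r\sum_{t=1}^T\big(x_t(s)-x_t(s_t)\big)+\sum_{t=2}^Tc(s_{t-1},s_t).$$
As in [8], the fixed strategy is credited with what it would have detected. The initial tuning cost is paid by both sides and cancels. We assume $rT\ge4$ and write
$$m=\min\{l,M\},\qquad \mu=M/l,\qquad \nu=m/l .$$
Every algorithm has $R\le2T$, and never switching gives $R\le rmT$.

The following standard observation (compare [17]) rules out unrestricted adaptivity.

**Proposition 1.** *With unit costs, one user who sees $s_{t-1}$ before slot $t$ can force $R\ge rl(T-1)/K$.*

*Proof.* In each slot $t\ge2$, attack a channel outside $s_{t-1}$. Every detection then needs a switch, so the monitor's rewards do not exceed its costs. The $l$ most attacked channels receive at least $l(T-1)/K$ attacks. ∎

## IV. Spectrum Monitoring Framework

Table I compares the bounds.

**Table I. Weak regret for $r=1/l$, without logarithmic factors**

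| Result | Guarantee | Bound |
|---|---|---|
| SpecWatch-II [1] | expectation | $S^{1/3}T^{2/3}$ |
| SpecWatch-III [1] | high probability | $(lK)^{1/3}T^{2/3}$ |
| Batching as in [3] | expectation | $(K/l)^{1/3}T^{2/3}$ |
| Corollary 1 | expectation | $M^{1/3}T^{2/3}/l+\sqrt{KT/l}$ |
| Corollary 2 | high probability | $M^{1/3}T^{2/3}/l+\sqrt{KT}$ |
| Theorem 3 | lower bound | $\min\{mT/l,\ M^{1/3}T^{2/3}/l+\sqrt{KT/l}\}$ |

### A. Sampling a Strategy

Let $p\in[0,1]^K$ have sum $l$, and let $H$ index its $l$ largest coordinates. Put $w_k=1-p_k$ for $k\in H$ and $w_k=p_k$ otherwise. Define
$$v_k=p_k(1-p_k),\qquad V=\sum_kv_k,\qquad W=\sum_{k\in H}w_k=\sum_{k\notin H}w_k .$$
If $z$ is the $l$-th largest coordinate, then $V\ge zW+(1-z)W$. Also $v_k\le w_k$. Hence $W\le V\le2W$.

The distribution $\mathrm{Round}(p)$ is obtained by dependent rounding [14]. A step replaces two fractional coordinates $(p_i,p_k)$ by $(p_i+\xi,p_k-\xi)$. Here $\xi$ has mean zero and takes the two extreme values that keep both coordinates in $[0,1]$. We take steps inside $H$ while possible, then outside $H$, and finally on the remaining pair. The result is the indicator vector of a strategy.

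**Lemma 1.** *Let $A,A'$ be independent draws from $\mathrm{Round}(p)$.*

*(a) $\Pr[k\in A]=p_k$, and $\Pr[i,k\in A]\le p_ip_k$ for $i\ne k$. Always $|A\setminus H|=|H\setminus A|\le\lceil W\rceil$.*

*(b) Let $p\in(0,1)^K$. Match $A\setminus A'$ to $A'\setminus A$ by a uniform bijection, and let $\pi_{ik}$ be the probability that $i\in A\setminus A'$ and its partner is $k$. Then $\pi_{ik}=\pi_{ki}$, and for every $X\in\mathbb R^K$,*
$$\sum_{i,k}\pi_{ik}(X_i-X_k)^2\ge\tfrac12\min_z\sum_kv_k(X_k-z)^2 .$$

*Proof.* (a) Each step preserves $\mathbb Ep_k$ and does not increase $\mathbb E[p_ip_k]$. Before the last step, the coordinates outside $H$ sum to $W$ and at most one of them is fractional.

(b) Symmetry follows by exchanging $A$ and $A'$.

Suppose $W\ge1/2$. Then $|A\setminus A'|\le2\lceil W\rceil\le4V$. By (a), $\Pr[i\in A,k\notin A]\ge p_i(1-p_k)$ for $i\neq k$, so $\pi_{ik}\ge v_iv_k/(4V)$. Now use the identity $\sum_{i,k}v_iv_k(X_i-X_k)^2=2V\min_z\sum_kv_k(X_k-z)^2$.

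Suppose $W<1/2$. The two coordinates $i\in H$ and $k\notin H$ left for the last step are independent, with probabilities $w_i/W$ and $w_k/W$. The output is $H-i+k$ with probability $W$, and is $H$ otherwise. Thus $\pi_{ik}=\pi_{ki}\ge w_iw_k/(2W)$. The left side is therefore at least
$$\frac1W\sum_{i\in H,\,k\notin H}w_iw_k(X_i-X_k)^2=\sum_kw_k(X_k-z)^2,$$
where $z=\sum_{k\notin H}w_kX_k/W$. Finally, $w_k\ge v_k$. ∎

### B. Framework Design

Divide time into $J=\lceil T/\tau\rceil$ batches of $\tau$ slots, padding with zero rewards. Inside a batch we number the slots $1,\dots,\tau$, drop the batch index, and put $X_k=\sum_{t\le\tau}x_{t,k}$.

The parameters $\phi\in(0,1]$, $\eta$ and $\Gamma$ always satisfy
$$0<\eta\le\gamma/K,\qquad\Gamma\ge1/(\gamma\phi),\qquad\text{where }\gamma=10^{-6}/\tau. \tag{2}$$
Let
$$\mathcal P=\Big\{(1-\tfrac1T)z+\tfrac l{KT}\mathbf 1:\ z\in[0,1]^K,\ \textstyle\sum_kz_k=l\Big\}.$$
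On $\mathcal P$, both $p_k$ and $1-p_k$ are at least $1/(KT)$. Let $\mathrm{Ent}(p)$ be the sum of the binary entropies of the coordinates, and put $h_0=1+4\ln K$. Define the convex function
$$\Psi(p)=\Gamma\sum_k\ln\frac1{p_k(1-p_k)}-\frac1\eta\min\{\mathrm{Ent}(p),h_0\}.$$

> **Framework.** For $j=1,\dots,J$:
> 1. Compute $p=p_j=\arg\max_{z\in\mathcal P}\ \langle\sum_{i<j}g_i,z\rangle-\Psi(z)$.
> 2. Let $\mathcal L$ index the $l-1$ largest coordinates of $p$. The batch is *pinned* if $\sum_{k\in\mathcal L}(1-p_k)<\phi$, and *loose* otherwise.
> 3. Monitor as described below, obtaining an estimate $I_kY_k$ for each channel.
> 4. Form a score vector $g_j$ from these estimates.

The two algorithms differ in their parameters and in Step 4.

In a loose batch the monitor can watch two undecided channels together, which cancels their common fluctuations. In a pinned batch only about one radio is undecided, so the monitor briefly uses all radios to sample. Only pinned batches need the entropy term, and there the entropy is below the cap $h_0$.

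**Monitoring a Pinned Batch.** Here $W<2$ and $V<4$. Draw $A\sim\mathrm{Round}(p)$ and an independent uniform slot $\iota$, and put $Y=\tau x_\iota$. Play $A$ throughout, except for one of the following steps, chosen by a fair coin.

- *Peek.* Fix $q\in[0,1]^K$, depending only on $p$, with sum $l$ and $q_k\ge\frac12p_k+\frac12\min\{1,lv_k/4\}$. Such a $q$ exists because $V<4$. In slot $\iota$ only, play an independent $B\sim\mathrm{Round}(q)$.
- *Scout.* Choose $k\notin A$ with probability proportional to $p_k$, and independently choose $i\in A$ uniformly. From slot $\iota$ on, put the radio of $i$ on $k$. Return it after the first slot $t$ with $\sum_{t'=\iota}^t(x_{t',k}-\nu)<0$, if the batch contains such a slot.

Set $I_k=2\cdot\mathbb 1\{\text{peek},\,k\in B\}/q_k$.

**Monitoring a Loose Batch.** Draw a reference channel $o$ with probabilities $v_k/V$, and put $Y_k=X_k-X_o$. Compare with probability $\alpha=\phi/3$, and swap otherwise.

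- *Compare.* Draw $A\sim\mathrm{Round}(p)$. If $o\notin A$, replace one channel of $A$ by $o$, evicting $i$ with probability $e_i$ proportional to $\min\{1/2,(1-p_i)/\phi\}$. If $o\in A$, put $e_i=0$. Play the resulting strategy $A^+$ throughout. Let $\bar q$ be the vector of marginals of $A^+$, averaged over $o$.
- *Swap.* Put $p'=(p-\alpha\bar q)/(1-\alpha)$. Draw $A,A'$ and a matching as in Lemma 1(b), using $p'$. Independently draw a uniform slot $\iota$ and a slot $n$, which equals $\tau$ with probability $1/2$ and is uniform otherwise. Start with $A$. If $\iota<n$, then after slot $\iota$ each radio on a channel $i\in A\setminus A'$ moves to its partner with probability $1-x_{\iota,i}$. All moved radios return after slot $n$.

Set $I_k=1/(\alpha p_k(1-e_k))$ if the batch compares and $k\in A\cap A^+$, and $I_k=0$ otherwise.

We check that these steps are well defined. The normalizing sum for the $e_i$ is at least 1: either two of its terms equal $1/2$, or $l-1$ of them equal $(1-p_i)/\phi$ and looseness applies. Hence $e_i\le\min\{1/2,(1-p_i)/\phi\}$.

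Channel $k$ is thus evicted with probability at most $v_k/\phi$. It is inserted with probability at most $v_k/V\le v_k/\phi$, since $V\ge W\ge\phi$. So $|\bar q_k-p_k|\le v_k/\phi$ and $|p'_k-p_k|\le v_k/2$. It follows that $p'\in(0,1)^K$ has sum $l$ and
$$p_k'(1-p_k')\ge v_k/2. \tag{3}$$

In both kinds of batch, $Y_k$ is observed whenever $I_k\ne0$. Each batch makes at most three switches, including the one at its start.

### C. Properties of the Framework

In statements about one batch, $\mathbb E$ is conditional on the past and on that batch's rows of $x$. Define the *spread* $\sigma^2$ and the weights $a_k$ by
$$\begin{array}{lll}\text{loose:}&\sigma^2=\min_z\sum_kv_k(X_k-z)^2,&a_k=4v_k^2/\Gamma;\\[2pt] \text{pinned:}&\sigma^2=\sum_kv_k(X_k-\nu\tau)_+^2,&a_k=\min\{4v_k^2/\Gamma,\ \eta v_k\}.\end{array}$$

We first bound the variance of the estimates by the spread (Lemma 2). We then show that the monitor earns the spread back (Lemma 3), and finally analyze Step 1 (Lemma 4).

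**Lemma 2.** *We have $\mathbb E[I_k\mid Y]=1$, and $\langle u-p,\mathbb EY\rangle=\langle u-p,X\rangle$ for all $u\in\mathcal P$. In a loose batch,*
$$I_k\le\frac6{\phi p_k},\qquad\mathbb E\sum_kv_kY_k^2=2\sigma^2. \tag{4}$$
*In a pinned batch,*
$$I_k\le\min\Big\{\frac4{p_k},16\Big(1+\frac1{lv_k}\Big)\Big\},\qquad\sum_kY_k^2\le M\tau^2,\qquad\mathbb E\sum_kv_kY_k^2\le8\mu\tau^2+l\sigma^2. \tag{5}$$
*In both cases,*
$$\mathbb E\sum_ka_kI_k^2Y_k^2\le144\eta\mu\tau^2+48\gamma\sigma^2. \tag{6}$$

*Proof.* By construction, $I_k$ has mean 1 given $o$ or $\iota$. The vector $\mathbb EY-X$ has equal coordinates, and $u-p$ sums to zero. The bounds on $I_k$ follow from $e_k\le1/2$ and the choice of $q$. The identity in (4) is the one used in Lemma 1(b), and the middle bound in (5) follows from (1).

In a pinned batch, $\mathbb EY_k^2\le\tau X_k$ and $X_k\le2\nu\tau+(X_k-\nu\tau)_+^2/(\nu\tau)$. Since $V<4$ and $1/l\le\nu\le\mu$, the last bound in (5) follows.

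For (6), bound one factor $I_k$ by (4) or (5) and average the other. This gives $48\sigma^2/(\phi\Gamma)$ in a loose batch and $16\eta(9\mu\tau^2+l\sigma^2)$ in a pinned batch. Apply (2). ∎

Let the *surplus* $\Delta$ be $\sum_{t\le\tau}x_t(s_t)-\langle p,X\rangle$, with a peek slot counted as if $A$ had been played.

**Lemma 3.** *For $0\le\theta\le1/(2000K\tau)$,*
$$\mathbb E\Delta-\theta\,\mathbb E\Delta^2\ge\frac{\sigma^2}{100\tau}-l-400\theta\mu\tau^2 .$$

*Proof. Loose batch.* The strategy $\bar A$ played in the first slot has marginals $\alpha\bar q+(1-\alpha)p'=p$. So $\Delta_0=\langle\mathbb 1_{\bar A}-p,X\rangle$ has mean zero. Subtracting a constant from $X$ does not change $\Delta_0$, so Cauchy–Schwarz gives $\mathbb E\Delta_0^2\le K\sigma^2$.

For a matched pair $(i,k)$, put $D_t=\sum_{t'\le t}(x_{t',i}-x_{t',k})$. The pair adds $\Delta_{ik}=D_\iota-D_n$ to the surplus if its radio moves, and $\Delta_{ik}=0$ otherwise. Conditional on the respective pair being matched,
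$$\mathbb E[\Delta_{ik}\mid n]+\mathbb E[\Delta_{ki}\mid n]=\frac1\tau\sum_{t<n}(D_t-D_{t-1})(D_n-D_t)=\frac{D_n^2-\sum_{t\le n}(D_t-D_{t-1})^2}{2\tau}\ge\frac{D_n^2}{2\tau}-\frac12 .$$
Let $\mathcal E_{ik}=\mathbb ED_n^2=\frac12D_\tau^2+\frac12\mathbb ED_\iota^2$. Then $\mathbb E\Delta_{ik}^2\le2\mathbb ED_\iota^2+2\mathbb ED_n^2\le6\mathcal E_{ik}$.

Put $\mathcal E=(1-\alpha)\sum_{i,k}\pi_{ik}\mathcal E_{ik}$. Lemma 1(b), (3) and $1-\alpha\ge2/3$ give $\mathcal E\ge\sigma^2/12$. There are at most $l$ pairs and $\pi$ is symmetric, so
$$\mathbb E\Delta\ge\frac{\mathcal E}{4\tau}-\frac l4,\qquad\mathbb E\Delta^2\le2K\sigma^2+12l\mathcal E\le36K\mathcal E .$$
Hence $\mathbb E\Delta-\theta\mathbb E\Delta^2\ge\mathcal E/(8\tau)-l\ge\sigma^2/(96\tau)-l$.

*Pinned batch.* Write $\Delta=\Delta_0+U+U'$, where
$$\Delta_0=\langle\mathbb 1_A-p,X\rangle,\qquad U=\sum(x_{t,k}-\nu),\qquad U'=\sum(\nu-x_{t,i}).$$
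The sums run over the scouting slots, and are empty if the batch peeks. The stopping rule gives $-\nu\le U\le\tau$.

Given $A$, the scouting slots are independent of $i$, and the average of $x_{t,i}$ over $i\in A$ is at most $\nu$ by (1). Thus $\mathbb EU'\ge0$ and $\mathbb EU'^2\le2\nu\tau^2$. In particular, $\mathbb E\Delta\ge\mathbb EU_+-1$.

Fix $k$ with $y=X_k-\nu\tau>0$, and put $G_t=\sum_{t'=t}^\tau(x_{t',k}-\nu)$. For each integer $0\le a<y$, let $t_a$ be the last $t$ with $G_t\ge y-a$. These slots are distinct because $G_{t_a}<y-a+1$. A scout of $k$ that starts at $t_a$ stays to the end, and has $U\ge y-a$. Averaging over $\iota$, a scout of $k$ therefore has mean $U_+$ at least $y^2/(2\tau)$.

By Lemma 1(a), $\sum_{k\notin A}p_k\le W+\lceil W\rceil<4$. So $k$ is scouted with probability at least $v_k/8$, and
$$\mathbb EU_+\ge\sigma^2/(16\tau).$$
The same estimate gives $\|\mathbb 1_A-p\|_1<8$. By Cauchy–Schwarz,
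$$\mathbb E\Delta_0^2\le16\sum_kv_kX_k^2\le128\nu\tau^2+32\sigma^2 .$$
Also $\mathbb EU^2\le\tau\mathbb EU_++\nu$. Together these yield $\mathbb E\Delta^2\le400\mu\tau^2+1539\tau\mathbb EU_+$. Since $1539\tau\theta\le1/2$,
$$\mathbb E\Delta-\theta\mathbb E\Delta^2\ge\frac{\sigma^2}{32\tau}-1-400\theta\mu\tau^2 .\qquad∎$$

**Lemma 4.** *If $v_k|g_k|\le\Gamma/4$ for every channel and batch, then every $u\in\mathcal P$ satisfies*
$$\sum_j\langle u-p_j,g_j\rangle\le2\Gamma K\ln(KT)+\frac{h_0}\eta+\sum_{j,k}a_{k,j}g_{k,j}^2 .$$

*Proof.* In a pinned batch,
$$\mathrm{Ent}(p)\le\sum_kw_k\ln(e/w_k)\le\sum_k(w_k\ln K+1/K)<h_0 .$$
So the capped entropy agrees with $\mathrm{Ent}$ near $p$, and it is at most $\mathrm{Ent}$ everywhere.

Let $F_j$ be the objective in Step 1, let $f(y)=y-\ln(1+y)$, and let $\mathrm{kl}$ be the binary relative entropy. Optimality of $p=p_j$ gives $F_j(z)\le F_j(p)-\sum_k\mathcal D_k(z_k)$ on $\mathcal P$, where
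$$\mathcal D_k(z)=\Gamma f\Big(\frac{z-p_k}{p_k}\Big)+\Gamma f\Big(\frac{p_k-z}{1-p_k}\Big)+\frac{\mathbb 1\{\text{pinned}\}}\eta\,\mathrm{kl}(z,p_k).$$
Hence
$$F_{j+1}(p_{j+1})-F_j(p_j)-\langle g_j,p_j\rangle\le\sum_k\sup_z\{g_k(z-p_k)-\mathcal D_k(z)\}.$$

We have $\sup_y(cy-f(y))=-c-\ln(1-c)\le c^2$ for $|c|\le1/2$. Keep only the barrier term with denominator $\min\{p_k,1-p_k\}\le2v_k$. This bounds the $k$-th supremum by $4v_k^2g_k^2/\Gamma$.

If the batch is pinned and $\eta v_k<4v_k^2/\Gamma$, then $\eta|g_k|\le1$. Keeping only the entropy term bounds the supremum by $\eta^{-1}\ln\mathbb Ee^{\eta g_k(\xi-p_k)}\le\eta v_kg_k^2$, where $\xi$ is Bernoulli with mean $p_k$.

Sum over $j$ and use $F_{J+1}(u)\le F_{J+1}(p_{J+1})$. The range of $\Psi$ on $\mathcal P$ is at most $2\Gamma K\ln(KT)+h_0/\eta$. ∎

For a strategy $s$, put $u=(1-1/T)\mathbb 1_s+\frac l{KT}\mathbf 1$. Replacing $s$ by $u$ loses at most $rl\le1$. Each batch pays at most 3 for switches and loses at most $rl\le1$ by peeking. Therefore
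$$R(s)\le r\sum_j\big(\langle u-p_j,X_j\rangle-\Delta_j\big)+4J+1. \tag{7}$$

## V. An Algorithm with Near-Optimal Expected Weak Regret

### A. Algorithm Design

Algorithm 1 runs the framework with
$$\phi=1,\qquad\Gamma=1/\gamma,\qquad\eta=\min\{\gamma/K,\ 1/(r\mu\tau^2)\},\qquad g_k=I_kY_k .$$

### B. Performance Analysis

**Theorem 1.** *For every integer $\tau\ge1$, Algorithm 1 satisfies*
$$\mathbb ER=O\big(r^2\mu\tau^2\ln K+rK\tau\ln(KT)+\lceil T/\tau\rceil\big).$$

*Proof.* Let $s$ be the best strategy. Since $v_k|g_k|\le6\tau\le\Gamma/4$, Lemma 4 applies. Take expectations in (7), and use Lemma 2 together with Lemma 3 at $\theta=0$. Because $48\gamma\le1/(100\tau)$, the terms in $\sigma^2$ have a nonpositive total. What remains is
$$\mathbb ER\le r\Big(2\Gamma K\ln(KT)+\frac{h_0}\eta+J(l+144\eta\mu\tau^2)\Big)+4J+1 .$$
Now use $rl\le1$, $r\eta\mu\tau^2\le1$ and $1/\eta\le10^6K\tau+r\mu\tau^2$. ∎

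**Corollary 1.** *For a suitable $\tau$,*
$$\mathbb ER=O\Big(\Big(\frac{r^2M\ln K}l\Big)^{1/3}T^{2/3}+\sqrt{rKT\ln(KT)}\Big).$$

*Proof.* The bound has the form $O(a\tau^2+b\tau+\lceil T/\tau\rceil)$ with $bT\ge1$. Let $\tau_*=\min\{(T/a)^{1/3},(T/b)^{1/2}\}$ and $\tau=\lceil\tau_*\rceil$. If $\tau_*\ge1$, we obtain $O(a^{1/3}T^{2/3}+\sqrt{bT})$. Otherwise that expression exceeds $T$, and $R\le2T$ suffices. ∎

## VI. An Algorithm with a High-Probability Guarantee

### A. Algorithm Design

Algorithm 2 takes $\delta\in(0,1)$ and $\phi\in[1/l,1]$. It sets
$$L=\ln\frac{4K^2T}\delta,\quad\beta=\frac{48L}{\gamma\phi},\quad\Gamma=8\beta,\quad\eta=\min\Big\{\frac\gamma K,\frac1{r\phi M\tau^2}\Big\},\quad\psi=\eta M\tau^2 .$$
Note that $\psi\le\tau$ and $\eta\mu\tau^2\le\psi\phi\le1/r$. The scores contain three corrections.

**Correcting for Variance.** Put $Z_k=Y_k+(1-2p_k)\gamma_kY_k^2$, where
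$$\gamma_k=\gamma\ \text{ in a loose batch},\qquad\gamma_k=\min\{\gamma\phi,\ \eta(1+\phi/v_k)\}\ \text{ in a pinned batch}.$$
Then $|Z_k|\le2|Y_k|$. Call $k$ *heavy* in a batch if the batch is pinned and $\gamma_k<\gamma\phi$. Call it *light* otherwise.

**Correcting for Rare Channels.** Let $\rho_{k,0}=1$ and $\rho_{k,j}=\max\{\rho_{k,j-1},1/p_{k,j}\}$. Put $b_{k,j}=\beta(\rho_{k,j}-\rho_{k,j-1})$. Since $p_{k,j}b_{k,j}=\beta(1-\rho_{k,j-1}/\rho_{k,j})$,
$$p_kb_k\le\beta,\qquad\sum_j\langle p_j,b_j\rangle\le\beta K\ln(KT). \tag{8}$$

**Correcting for Shared Errors.** A peek samples many channels in the same slot, so their errors are correlated. This matters when the best strategy omits many channels of $\mathcal L$, and we compensate by penalizing $\mathcal L$. The score is
$$g_k=I_kZ_k+b_k-\psi\,\mathbb 1\{\text{pinned},\ k\in\mathcal L\}.$$

### B. Performance Analysis

We use a standard martingale bound. Suppose that $\xi_j$ is determined by the end of batch $j$, and that $\theta\xi_j\le1$ for a fixed $\theta>0$. Then, with probability at least $1-\delta'$,
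$$\sum_j\xi_j\le\sum_j\big(\mathbb E\xi_j+\theta\,\mathbb E\xi_j^2\big)+\frac{\ln(1/\delta')}\theta, \tag{9}$$
where the expectations are conditional as before. This follows from $e^y\le1+y+y^2$ for $y\le1$, and Markov's inequality for the resulting exponential supermartingale.

**Lemma 5.** *Fix $u\in\mathcal P$. Against an oblivious or batch-adaptive adversary, with probability at least $1-\delta$,*
$$\sum_j\big(\langle u-p_j,X_j\rangle-\Delta_j\big)=O\Big(\beta K\ln(KT)+\frac{\ln(K/\delta)}\eta+J(l+\psi\phi)\Big).$$

*Proof.* In each batch define
$$d_k=u_k(1-p_k)+(1-u_k)p_k,\qquad C_k=d_k\gamma_k\,\mathbb EY_k^2,\qquad\zeta_k=(u_k-p_k)(\mathbb EZ_k-I_kZ_k).$$
Let $d_*=\sum_{k\in\mathcal L}(1-u_k)$ in a pinned batch, and $d_*=0$ in a loose one.

We have $\mathbb E\zeta_k=0$, $|u_k-p_k|\le d_k\le1$ and $(u_k-p_k)(1-2p_k)=d_k-2v_k$. In a pinned batch, $\sum_{k\in\mathcal L}(u_k-p_k)\le\phi-d_*$. By (4) and (5), $2\sum_kv_k\gamma_k\mathbb EY_k^2\le18\psi\phi+4\gamma\sigma^2$. Substituting the definitions of $Z$ and $g$ into $\langle u-p,X\rangle=\langle u-p,\mathbb EY\rangle$ gives
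$$\langle u-p,X\rangle\le\langle u-p,g\rangle+\Big[\sum_k(\zeta_k-C_k)-\langle u,b\rangle-\psi d_*\Big]+\langle p,b\rangle+19\psi\phi+4\gamma\sigma^2. \tag{10}$$
We prove four estimates, each failing with probability at most $\delta/4$.

*Light channels.* Put $\omega_k=|u_k-p_k|/p_k$. For a light channel, $I_k\le6\gamma_k/(\gamma\phi p_k)$. Hence
$$|\zeta_k|\le\frac{14\tau\omega_k}\phi,\qquad\mathbb E\zeta_k^2\le\frac{24\omega_k}{\gamma\phi}\,C_k .$$
For each $k$ and each integer $0\le a\le\lceil\log_2KT\rceil$, apply (9) to $\zeta_k\mathbb 1\{k\text{ light},\ \omega_k\le2^a\}$, with $\theta=\gamma\phi/(24\cdot2^a)$ and $\delta'=\delta/(4K^2T)$. There are at most $K^2T$ such applications.

In every batch, $\omega_k\le\max\{1,u_k\rho_{k,J}\}\le KT$. Choosing the least $a$ with $2^a\ge\max\{1,u_k\rho_{k,J}\}$, we get
$$\sum_{j:\ k\text{ light}}(\zeta_{k,j}-C_{k,j})\le\beta\max\{1,u_k\rho_{k,J}\}\le\beta+u_k\sum_jb_{k,j}. \tag{11}$$

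*Heavy channels.* Let $\zeta=\sum_{k\text{ heavy}}\zeta_k$. A heavy channel has $1/v_k<\gamma/\eta$, so $I_k\le32\gamma/(l\eta)$ by (5) and (2). At most $l$ of the $I_k$ are nonzero. Thus $|\zeta|\le2K\tau+64\gamma\tau/\eta\le1/\eta$.

For heavy $k$ we have $\gamma_k\ge\eta$ and, since $\phi\ge1/l$, also $\mathbb E[I_k^2\mid Y]\le16\gamma_k/\eta$. Lemma 1(a) gives $\mathbb E[I_iI_k\mid Y]\le2$ for $i\ne k$.

Bound $d_k$ by $(1-u_k)+(1-p_k)$ on $\mathcal L$ and by $u_k+p_k$ elsewhere. This gives $\sum_kd_k\le2d_*+4$ in a pinned batch. With all sums taken over heavy channels, Cauchy–Schwarz and (5) give
$$\Big(\sum d_kY_k\Big)^2\le4\sum d_kY_k^2+2d_*M\tau^2 .$$
Since $Y\ge0$ in a pinned batch,
$$\mathbb E\zeta^2\le4\,\mathbb E\Big(\sum d_kI_kY_k\Big)^2\le\frac{64}\eta\sum C_k+8\,\mathbb E\Big(\sum d_kY_k\Big)^2\le\frac{96}\eta\Big(\sum C_k+\psi d_*\Big).$$
Now (9) with $\theta=\eta/96$ yields
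$$\sum_j\Big(\sum_{k\text{ heavy}}(\zeta_{k,j}-C_{k,j})-\psi d_{*,j}\Big)\le\frac{96\ln(4/\delta)}\eta. \tag{12}$$
By (11) and (12), the brackets in (10) sum to at most $\beta K+96\ln(4/\delta)/\eta$.

*Scores.* We have $v_k|g_k|\le12\tau/\phi+\beta+\tau\le\Gamma/4$, so Lemma 4 applies. Put $N=12\sum_ka_kI_k^2Y_k^2$. Using $(x+y+z)^2\le3(x^2+y^2+z^2)$, $a_k\le4v_k^2/\Gamma$ and (8),
$$\sum_ka_kg_k^2\le N+2\langle p,b\rangle+\psi\phi .$$
Moreover, $0\le N\le1728K\tau^2/(\Gamma\phi^2)\le K\tau/\phi$. By (9) with $\theta=\phi/(K\tau)$, and by (6),
$$\sum_jN_j\le\sum_j\big(3456\psi\phi+1152\gamma\sigma_j^2\big)+K\tau L/\phi. \tag{13}$$

*Surplus.* We have $|\Delta|\le l\tau\le1/\eta$. By (9) and Lemma 3, both with $\theta=\eta$,
$$-\sum_j\Delta_j\le\sum_j\Big(l+400\psi\phi-\frac{\sigma_j^2}{100\tau}\Big)+\frac{\ln(4/\delta)}\eta. \tag{14}$$

Sum (10) over the batches, and apply Lemma 4, (8) and (11)–(14). The coefficient of each $\sigma_j^2$ is $1156\gamma-1/(100\tau)<0$. The other terms have the stated order. ∎

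**Theorem 2.** *For every integer $\tau\ge1$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$R=O\Big(r^2\phi M\tau^2\ln\frac K\delta+\frac{rK\tau}\phi\ln(KT)\ln\frac{KT}\delta+\Big\lceil\frac T\tau\Big\rceil\Big).$$
*Against a batch-adaptive adversary, the same holds with $\delta/S$ in place of $\delta$ in the parameters and in the bound.*

*Proof.* Insert Lemma 5 into (7). Use $r(l+\psi\phi)\le2$ and $1/\eta\le10^6K\tau+r\phi M\tau^2$. For an oblivious adversary the best strategy is fixed in advance. For a batch-adaptive one, take a union bound over the $S$ strategies. ∎

**Corollary 2.** *With $\phi=1/l$ and a suitable $\tau$, with probability at least $1-\delta$,*
$$R=O\Big(\Big(\frac{r^2M}l\ln\frac K\delta\Big)^{1/3}T^{2/3}+\sqrt{rlKT\ln(KT)\ln\frac{KT}\delta}\Big).$$

*Proof.* Choose $\tau$ as in Corollary 1. ∎

*Remark.* For general $\phi$ the bound is $\tilde O((r^2\phi M)^{1/3}T^{2/3}+\sqrt{rKT/\phi})$. Up to logarithms, the choice $\phi=1$ is never worse than the batching bound $(r^2lK)^{1/3}T^{2/3}$ when the latter is below $rlT$. Since $S\le K^l$, batch-adaptivity multiplies the leading term by at most $O(l^{1/3})$.

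## VII. Lower Bounds

In this section $K\ge2l$ and costs are unit. We construct random binary tables satisfying (1). By averaging, it suffices to bound the expected regret of a deterministic monitor. Symbols introduced inside a proof are local to it.

**Lemma 6.** *Some random table forces $\mathbb ER\ge\frac1{64}\min\{rmT,\sqrt{rKT}\}$.*

*Proof.* Put
$$n=\lfloor l/m\rfloor,\qquad h=\Big\lfloor\min\Big\{\frac{\sqrt{KT/r}}l,\frac T{4n}\Big\}\Big\rfloor,\qquad N=\Big\lfloor\frac T{nh}\Big\rfloor,\qquad Q=\frac{NK}{8l}.$$
Since $T\ge4/r\ge4l$, we have $h\ge1$ and $N\ge4$.

Form $n$ epochs, each consisting of $N$ blocks of $h$ slots. A *cell* is a pair of a block and a channel. In each epoch, place $m$ *bursts* on independent uniform cells. A burst attacks its channel throughout its block, and there are no other attacks. There are at most $l$ bursts in all, so some fixed strategy detects every attack.

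Fix a burst. It shares its cell with another burst with probability at most $m/(NK)\le1/8$.

Now run the monitor with this burst deleted. While it has made at most $Q$ switches in the epoch, it visits at most $l(N+Q)\le5NK/8$ of the epoch's cells. These cells are independent of the deleted burst, and the two runs agree until its cell is first visited.

So with probability at least $1/4$, either the burst is alone in its cell and is missed entirely, or its epoch has more than $Q$ switches. Charge $\min\{rh,Q/m\}$ to each burst for which this happens. Then
$$\mathbb ER\ge\tfrac14\min\{nmrh,\ nQ\}.$$
Since $nm\ge l/2$, we have $nmrh\ge\frac18\min\{\sqrt{rKT},rmT\}$. Also $nQ\ge KT/(16hl)\ge\sqrt{rKT}/16$. ∎

The second instance uses the multiscale random walk of [2]. Define
$$R_0=\Big(\frac{r^2\mu T^2}{1+(\ln T)^3/m}\Big)^{1/3}.$$

**Lemma 7.** *If $R_0\ge\sqrt{rKT}$, some random table forces $\mathbb ER=\Omega(R_0)$.*

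*Proof.* The hypothesis gives $R_0\ge1$ and $R_0=R_0^3/R_0^2\le r\mu T/K\le r\nu T$. Put $\epsilon=c_0R_0/(r\nu T)$, where $c_0\le1/8$ is a small absolute constant.

*The instance.* Use $K'=\max\{2l,M\}$ active channels. Of these, $l-1$ are *safe* and the other $n=K'-l+1$ are *contested*. Choose a contested channel $\chi$ uniformly.

Use $N=\lfloor T/h\rfloor$ blocks of $h=\lceil1/(2rm)\rceil$ slots, and leave any remaining slots empty. Then $Nh\ge T/2$.

Let $\mathrm{pa}(i)$ be $i$ minus the largest power of two dividing $i$. Put $D=\lfloor\log_2T\rfloor+1$ and $\varsigma^2=1/(128D\ln(16T))$. Define $G_0=0$ and $G_i=G_{\mathrm{pa}(i)}+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\varsigma^2)$. This walk has two properties.

- Each $G_i$ is a sum of at most $D$ increments. Hence $\max_{i\le N}|G_i|\le1/8$ with probability at least $7/8$.
- Each index lies in at most $D$ of the intervals $(\mathrm{pa}(i),i]$, at most one for each power of two.

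In block $i$, let $y_{i,k}=1$ for safe channels and $y_{i,k}=0$ for inactive ones. For contested $k$, let $y_{i,k}$ be $\frac12+G_i+\epsilon\mathbb 1\{k=\chi\}$ clipped to $[1/4,3/4]$.

In each block, independently *expose* a uniform set of $M$ active channels. Attack each exposed $k$ throughout the block, independently, with probability $y_{i,k}$. Then (1) holds, and each active channel is exposed with probability $\nu'=M/K'\ge\nu/2$.

*The regret.* Let $\kappa_i$ be the smallest non-safe channel monitored in the first slot of block $i$. Let $e_i$ count the other non-safe channels monitored in that slot. Let $n_{\rm sw}$ be the total number of switches, and put
$$\mathcal C=\frac{\nu'}{8m}\sum_ie_i+\frac{n_{\rm sw}}2 .$$
Condition on $\chi$, the walk and the past. Holding the first strategy throughout block $i$ earns at most $rh\nu'(l-1+y_{i,\kappa_i}-e_i/4)$ in expectation. Switching inside the block adds at most $r(h-1)m\le1/2$ to the reward.

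Compare with the strategy consisting of $\chi$ and the safe channels. Since $rh\ge1/(2m)$,
$$\mathbb ER\ge\mathbb E\Big[\mathcal C+rh\nu'\sum_i(y_{i,\chi}-y_{i,\kappa_i})\Big]. \tag{15}$$
Each difference in the sum is nonnegative. It is at least $\epsilon$ when $\kappa_i\ne\chi$ and $|G_i|\le1/8$.

*The information.* We record an enlarged transcript. After the first strategy of block $i$ is chosen, record $\tilde G_i=G_i+\epsilon\mathbb 1\{\kappa_i=\chi\}$ and the exposed set. Then record the attack bit of each exposed contested channel when it is first monitored in that block. Stop as soon as an action makes the running value of $\mathcal C$ exceed $R_0$, before recording anything more. The transcript determines the monitor's actions up to that point.

Let $P_\chi$ be its law given $\chi$, and let $P_0$ be its law when $\epsilon=0$. We bound $\sum_\chi\mathrm{KL}(P_0\|P_\chi)$ by the chain rule.

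Let $\tilde G_0=0$, and let $\kappa_0$ be a dummy symbol. Given the past, $\tilde G_i$ is Gaussian with variance $\varsigma^2$ and mean
$$\tilde G_{\mathrm{pa}(i)}+\epsilon\big(\mathbb 1\{\kappa_i=\chi\}-\mathbb 1\{\kappa_{\mathrm{pa}(i)}=\chi\}\big).$$
Summed over $\chi$, it contributes at most $\epsilon^2/\varsigma^2$, and only when $\kappa_i\ne\kappa_{\mathrm{pa}(i)}$. Before stopping, $\kappa$ changes at most $2R_0+1$ times. So there are at most $D(2R_0+1)$ such blocks.

The bit of channel $k$ has as its mean the clipped value of
$$\tfrac12+\tilde G_i+\epsilon\big(\mathbb 1\{k=\chi\}-\mathbb 1\{\kappa_i=\chi\}\big).$$
It contributes nothing if $k=\kappa_i$. Otherwise it contributes at most $6\epsilon^2$ for each of at most two values of $\chi$.

The first slot of block $i$ shows at most $\nu'e_i$ such bits in conditional expectation. Each switch inside a block shows at most $m$ more. By the stopping rule, the expected number of these bits is at most $8mR_0$. Therefore
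$$\sum_\chi\mathrm{KL}(P_0\|P_\chi)=O\big(\epsilon^2R_0(m+\ln^3T)\big)=O\big(c_0^2\mu m/\nu^2\big)=O(c_0^2n),$$
because $\mu m/\nu^2=\max\{l,M\}\le2n$. Choose $c_0$ so that the average divergence is at most $1/8$.

*Conclusion.* Let $F_k$ be the event that $\mathcal C\le R_0$ and $\kappa_i=k$ in more than half of the blocks. These events are disjoint and are determined by the transcript. The inequalities of Pinsker and Jensen give
$$\frac1n\sum_\chi P_\chi(F_\chi)\le\frac1n+\frac14\le\frac34 .$$
So with probability at least $1/8$, the event $F_\chi$ fails and $\max_i|G_i|\le1/8$. By (15),
$$\mathbb ER\ge\tfrac18\min\{R_0,\ rh\nu'\epsilon N/2\}\ge c_0R_0/64 .\qquad∎$$

**Theorem 3.** *Let $K\ge2l$ and let costs be unit. For every algorithm there is a binary table satisfying (1) on which*
$$\mathbb ER=\Omega\big(\min\{rmT,\ R_0+\sqrt{rKT}\}\big).$$

*Proof.* Use Lemma 7 if $R_0\ge\sqrt{rKT}$, and Lemma 6 otherwise. ∎

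**Corollary 3.** *For $K\ge2l$, the minimax expected weak regret over oblivious adversaries and all admissible switching costs is*
$$\tilde\Theta\Big(\min\Big\{rmT,\ (r^2M/l)^{1/3}T^{2/3}+\sqrt{rKT}\Big\}\Big).$$

*Proof.* Combine Theorem 3, Corollary 1 and the algorithm that never switches. ∎

*Remark.* Since $R\le2T$, a bound holding with probability $1-1/T$ also bounds $\mathbb ER$, up to an additive 2. Hence the leading term of Corollary 2 is optimal up to logarithmic factors as well.

## VIII. Conclusion

We determined the minimax expected weak regret of adversarial spectrum monitoring for $K\ge2l$, up to logarithms, and attained its leading term with high probability. That term is governed by the number of attackers per radio. The number of channels enters polynomially only at order $\sqrt T$.

The exact logarithmic factors remain open. So do the need for the extra $\sqrt l$ in the second term of Corollary 2 and the optimal rate against batch-adaptive attackers. We have not optimized constants or running time.
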